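# A Short Proof of Global Regulation for Adaptive Control With Regulation-Triggered Batch Least-Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper gives a short, self-contained proof of the global regulation theorem of Karafyllis, Kontorinaki and Krstic for adaptive control with a Batch Least-Squares Identifier (BaLSI). The plant is nonlinear and noise-free, its state is measured, and it is affine in $l$ constant unknown parameters from a closed convex set. For each parameter value, a globally stabilizing feedback and an exponentially decaying, radially unbounded Lyapunov function are given, the latter jointly continuous in the parameter and the state. At most $l$ of the intervals between events bring new information, so one of any $l+1$ disjoint blocks of intervals brings none. This observation replaces the recursive construction of $KL$ functions in the original proof by one explicit formula. The uniform coercivity assumption of the original theorem turns out to be redundant.

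**Keywords:** adaptive control, event-triggered control, least-squares identification, $KL$ estimates.

## 1. Introduction

The classical adaptive designs in [5,12] drive the plant state to zero without persistency of excitation, but in general they supply no $KL$ bound for it. In [8], such a bound was obtained under a parameter observability assumption, by means of a least-squares identifier that is triggered by growth of the state. Karafyllis, Kontorinaki and Krstic [9] removed the observability assumption by using all past data at every update. Their identifier, the BaLSI, has since been applied to manipulators [1], to parabolic PDEs [14] and to safety-critical control [13]. A different route to $KL$ bounds, based on smooth controllers, is taken in [10].

The plants studied in [9], and here, are

$$\dot x=f(x,u)+g(x,u)\theta,\qquad x\in\Re^n,\ u\in\Re^m,\ \theta\in\Theta\subseteq\Re^l. \tag{1.1}$$

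The maps $f$ and $g$ are smooth and vanish at $(0,0)$, the set $\Theta$ is closed and convex, and the constant vector $\theta$ is unknown. The main result of [9] is its Theorem 4.1. Given a family of nominal feedback laws and Lyapunov functions as in Section 2, it provides well-posedness of the closed loop, a $KL$ bound for $x$, and a parameter estimate that settles in finite time. Under an observability assumption, and for $x(0)\ne0$, it also provides exact identification.

The difficulty in this theorem is that the estimate may change at arbitrarily late times. In [8] all changes occur within the first $N$ events, so one can bound a transient and then invoke the nominal decay. In [9] the trajectory is instead cut at each change, and the bounds for the pieces are merged through a hierarchy of $l+1$ functions of class $KL$, built by repeated use of Fact VI in [6]. That proof consists of six claims and three further facts. It takes its comparison functions from results in [2,7] and refers to [8] for exact identification. We know of no other proof of the $KL$ bound. Our numbering and comparisons refer to the arXiv version of [9].

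In the present work we prove the whole theorem from three observations.

(i) *One long quiet block is enough.* Call an interval between events quiet if it reveals no new parameter direction. At most $l$ intervals are not quiet, so among $l+1$ consecutive blocks of intervals, one is entirely quiet. We use decay on that block and mere boundedness before and after it. No $KL$ functions are composed, and the switching times are never tracked.

(ii) *The update cannot increase the estimation error.* It is a projection onto a convex set that contains $\theta$. Thus the estimates stay in a fixed ball before anything is known about the number of switchings. In [9] the error is allowed to double at each switching, and the case of zero error is treated separately.

(iii) *The minimum of the Lyapunov function over spheres is already of class $K_\infty$.* This makes the cited comparison results unnecessary, and it shows that the uniform coercivity assumption of [9] holds automatically.

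Several ingredients are not new. The dimension count, and the fact that an estimate consistent with the data produces nominal dynamics, come from [9]. They reappear in [13], and a similar count underlies the orthogonalized projection algorithm in [3]. Iterating a $K_\infty$ function over finitely many events, and the argument for exact identification, come from [8]. Projection onto the set of consistent models is also used in [4,13]. Observation (i) is a relative of the familiar halving of the time interval in stability proofs for cascades [11, Section 4.9].

The assumptions are collected in Section 2, and the controller is recalled in Section 3. The results are stated in Section 4. Section 5 explains why a misprint in the observability assumption of [9] has to be corrected. All proofs are in Section 6, and Section 7 closes the paper.

**Notation.**

* $|x|$ is the Euclidean norm and a prime denotes transposition. $\Re_+$ and $Z_+$ are the non-negative reals and integers.
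* $K_\infty$ consists of the continuous, strictly increasing, unbounded functions $\Re_+\to\Re_+$ that vanish at $0$. The $j$-fold composition of $\gamma$ with itself is $\gamma^{(j)}$.
* A continuous $\omega:\Re_+^2\to\Re_+$ is of class $KL$ if each $\omega(\cdot,t)$ is strictly increasing with $\omega(0,t)=0$, and each $\omega(r,\cdot)$ is non-increasing with limit $0$.
* The projection of $z$ onto a non-empty closed convex set $C\subseteq\Re^l$ is the unique point $\bar z\in C$ nearest to $z$. For every $w\in C$ it satisfies $(z-\bar z)'(w-\bar z)\le0$, and hence $|\bar z-w|\le|z-w|$.

## 2. Problem Formulation and Assumptions

We are given a constant $\sigma>0$, a smooth map $k:\Theta\times\Re^n\to\Re^m$ with $k(\cdot,0)\equiv0$, and a continuous function $V:\Theta\times\Re^n\to\Re_+$. Each $V(\vartheta,\cdot)$ is $C^1$, positive definite and radially unbounded. The standing assumption is the following.

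**(H1)** *For every $\vartheta\in\Theta$, the origin is globally asymptotically stable for the nominal system*

$$\dot x=f(x,k(\vartheta,x))+g(x,k(\vartheta,x))\vartheta, \tag{2.1}$$

*and for all $x\in\Re^n$,*

$$\nabla V(\vartheta,x)\big(f(x,k(\vartheta,x))+g(x,k(\vartheta,x))\vartheta\big)\le-2\sigma V(\vartheta,x). \tag{2.2}$$

The next condition is also assumed in [9]. We do not assume it.

**(H2)** *For every compact $D\subseteq\Theta$ and every $M\ge0$, the set $\{(\vartheta,x)\in D\times\Re^n:V(\vartheta,x)\le M\}$ is bounded.*

The observability assumption of [8,9] is needed only for exact identification.

**(H3)** *There is an integer $N\ge1$ with the following property. Let $0=\tau_0<\dots<\tau_N$, let $\theta\in\Theta$, and let $d_0,\dots,d_N$ be non-zero vectors with $\theta+d_i\in\Theta$. Suppose that $x:[0,\tau_N]\to\Re^n$ is continuous, right differentiable, $C^1$ away from the points $\tau_j$, and satisfies, for $0\le j\le i\le N-1$,*

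$$\dot x(t)=f(x(t),k(\theta+d_j,x(t)))+g(x(t),k(\theta+d_j,x(t)))\theta,\qquad t\in[\tau_j,\tau_{j+1}), \tag{2.3}$$

$$g(x(t),k(\theta+d_j,x(t)))\,d_{i+1}=0,\qquad t\in[\tau_j,\tau_{j+1}]. \tag{2.4}$$

*Then $x\equiv0$.*

In [9], the requirement $\theta+d_i\in\Theta$ is printed as $d_i\in\Theta$. The two agree when $\Theta=\Re^l$, which is the case treated in [8]. Section 5 shows that the printed form cannot be the intended one.

## 3. The Event-Triggered Controller and Its Identifier

The scheme is that of [9], without modification. Its design parameters are a constant $T>0$ and a continuous, positive definite function $a:\Re^n\to\Re_+$. Write $\hat\theta_i=\hat\theta(\tau_i)$ for the estimate at the event time $\tau_i$. Starting from $\tau_0=0$, $x(0)=x_0$ and $\hat\theta_0\in\Theta$, we set

$$\hat\theta(t)=\hat\theta_i,\qquad u(t)=k(\hat\theta_i,x(t)),\qquad t\in[\tau_i,\tau_{i+1}), \tag{3.1}$$

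$$\tau_{i+1}=\min(\tau_i+T,\,r_i). \tag{3.2}$$

If $x(\tau_i)=0$, then $r_i:=\tau_i+T$. Otherwise,

$$r_i:=\inf\big\{t>\tau_i:\ V(\hat\theta_i,x(t))=V(\hat\theta_i,x(\tau_i))+a(x(\tau_i))\big\}, \tag{3.3}$$

where $x$ is the maximal solution of (1.1) under $u=k(\hat\theta_i,x)$ and $\inf\emptyset=+\infty$. The state $x$ does not jump at events.

The identifier uses the measured quantities

$$p(t,s):=x(t)-x(s)-\int_s^tf(x(r),u(r))\,dr,\qquad q(t,s):=\int_s^tg(x(r),u(r))\,dr,$$

$$Z(\tau):=\int_0^\tau\!\!\int_0^\tau q'(t,s)p(t,s)\,ds\,dt,\qquad G(\tau):=\int_0^\tau\!\!\int_0^\tau q'(t,s)q(t,s)\,ds\,dt.$$

The BaLSI is the update law

$$\hat\theta_{i+1}=\arg\min\big\{|\vartheta-\hat\theta_i|^2:\ \vartheta\in\Theta,\ G(\tau_{i+1})\vartheta=Z(\tau_{i+1})\big\}. \tag{3.4}$$

## 4. Statements of the Results

The first result is Theorem 4.1 of [9], with (H2) deleted from its hypotheses.

**Theorem 4.1:** *Let (H1) hold, let $T>0$, and let $a$ be continuous and positive definite. For all $\theta,\hat\theta_0\in\Theta$ there is $\omega_{\theta,\hat\theta_0}\in KL$ such that, for every $x_0\in\Re^n$, the closed-loop system (1.1), (3.1)–(3.4) has a unique solution. This solution is defined for all $t\ge0$ and has the following properties.*

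**(a)** *$|x(t)|\le\omega_{\theta,\hat\theta_0}(|x_0|,t)$ for all $t\ge0$.*

**(b)** *There are $\tau\ge0$ and $\theta_s\in\Theta$, depending on $\theta,\hat\theta_0,x_0$, such that $\hat\theta(t)=\theta_s$ for all $t\ge\tau$ and $g(x(t),u(t))(\theta-\theta_s)=0$ for all $t\ge0$.*

**(c)** *If (H3) holds and $x_0\ne0$, then $\hat\theta(t)=\theta$ for all $t\ge NT$.*

**Remarks on Theorem 4.1:** **(i)** The function $\omega_{\theta,\hat\theta_0}$ is given explicitly by (6.11). **(ii)** As in [9], the proof shows that the estimate changes at most $l$ times and that $\tau_i\ge(i-l)T$. It also shows that $|\hat\theta(t)-\theta|$ is non-increasing. **(iii)** The lower bound in Lemma 6.1 below shows that (H2) follows from (H1).

The same argument yields the nominal exponential rate under quadratic bounds. The following statement contains Theorems 4.2 and 4.3 of [9].

**Corollary 4.2:** *In the setting of Theorem 4.1, suppose that for every non-empty compact $D\subseteq\Theta$ there are $c_1,c_2,R>0$ such that*

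$$c_1|x|^2\le V(\vartheta,x),\qquad V(\vartheta,x)+a(x)\le c_2|x|^2\qquad\text{for }\vartheta\in D,\ |x|\le R. \tag{4.1}$$

*Then for all $\theta,\hat\theta_0\in\Theta$ and $r>0$ there is $M>0$ such that $|x(t)|\le Me^{-\sigma t}|x_0|$ whenever $|x_0|\le r$ and $t\ge0$. If (4.1) holds with $R=+\infty$ for every such $D$, then $M$ can be chosen independently of $r$.*

## 5. An Example Concerning the Observability Assumption

Consider the scalar plant $\dot x=-x+\theta u$ with $\Theta=[1,+\infty)$, $k(\vartheta,x)=(1-\vartheta)x$ and $V(\vartheta,x)=x^2$. Assumptions (H1) and (H2) hold, with $\sigma=1$.

If (H3) is required only for $d_i\in\Theta$, then it holds with $N=1$, because (2.4) becomes $(1-\theta-d_0)d_1x(t)=0$ with $\theta,d_0,d_1\ge1$. However, for $\theta=2$ and $\hat\theta_0=1$ we get $u\equiv0$ and $q\equiv0$, so $\hat\theta(t)\equiv1\ne\theta$. Part (c) would therefore be false under the printed form of (H3). Parts (a) and (b) do not involve (H3).

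## 6. Proofs of the Results

We first construct the comparison functions.

**Lemma 6.1:** *Let (H1) hold and let $D\subseteq\Theta$ be non-empty and compact. There are $\alpha,\beta\in K_\infty$ such that*

$$\alpha(|x|)\le V(\vartheta,x),\qquad V(\vartheta,x)+a(x)\le\beta(|x|)\qquad\text{for }\vartheta\in D,\ x\in\Re^n. \tag{6.1}$$

**Proof:** Define

$$\alpha_\vartheta(r):=\min_{|y|=1}V(\vartheta,ry),\qquad \alpha(r):=\min_{\vartheta\in D}\alpha_\vartheta(r),\qquad \beta(r):=r+\max_{\vartheta\in D,\,|y|\le1}\big(V(\vartheta,ry)+a(ry)\big).$$

These are extrema of continuous functions over fixed compact sets, so they are continuous, the first one jointly in $(\vartheta,r)$. They vanish exactly at $r=0$. Inequalities (6.1) and the inclusion $\beta\in K_\infty$ are immediate.

A solution of (2.1) that starts on the sphere of radius $r>0$ crosses every smaller sphere of positive radius, while $V(\vartheta,\cdot)$ strictly decreases along it. Hence each $\alpha_\vartheta$ is strictly increasing, and so is their attained minimum $\alpha$. Given $M>0$, the relatively open sets $\{\vartheta\in D:\alpha_\vartheta(r)>M\}$ grow with $r$ and cover $D$, by radial unboundedness. By compactness one of them equals $D$, so $\alpha$ is unbounded. ◁

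**Proof of Theorem 4.1:** Put $\lambda:=e^{-2\sigma T}$ and

$$d_i:=\hat\theta_i-\theta,\qquad v_i:=V(\hat\theta_i,x(\tau_i)),\qquad S_i:=\{\xi\in\Re^l:\ g(x(t),u(t))\xi=0\ \text{ for all }t\in[0,\tau_i)\}.$$

The subspace $S_i$ consists of the parameter directions that the data up to time $\tau_i$ do not reveal. Note that $d_0\in S_0=\Re^l$. The first claim constructs the solution one event at a time.

**Claim 1:** *A solution on $[0,\tau_i]$ extends uniquely to $[0,\tau_{i+1}]$, with $\tau_i<\tau_{i+1}\le\tau_i+T$, and*

$$V(\hat\theta_i,x(t))\le v_i+a(x(\tau_i))\qquad\text{for }t\in[\tau_i,\tau_{i+1}], \tag{6.2}$$

$$d_{i+1}\in S_{i+1},\qquad |d_{i+1}|\le|d_i|. \tag{6.3}$$

*Moreover, $\hat\theta_{i+1}$ is the projection of $\hat\theta_i$ onto $\Theta\cap(\theta+S_{i+1})$.*

**Proof of Claim 1:** Under $u=k(\hat\theta_i,x)$, system (1.1) has a unique maximal solution from $x(\tau_i)$. If $x(\tau_i)=0$, this solution is zero. Otherwise $a(x(\tau_i))>0$, so by continuity $r_i>\tau_i$ and the inequality in (6.2) holds up to time $r_i$. Until then $x$ stays in a compact set and cannot escape. Thus $x$ exists on $[\tau_i,\tau_{i+1}]$ and satisfies (6.2).

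Integration of (1.1) gives $p=q\theta$. So the equality constraint in (3.4) is $G(\tau_{i+1})\xi=0$, where $\xi=\vartheta-\theta$. Since $\xi'G(\tau_{i+1})\xi=\iint|q(t,s)\xi|^2\,ds\,dt$, the constraint holds exactly when $q\xi\equiv0$ on $[0,\tau_{i+1}]^2$. The right derivative of $q(t,s)$ in $t$ is $g(x(t),u(t))$, so this is equivalent to $\xi\in S_{i+1}$. The feasible set in (3.4) is therefore $\Theta\cap(\theta+S_{i+1})$. It is closed and convex and contains $\theta$, so the projection is well defined and satisfies (6.3). ◁

By induction, all $\tau_i$ and $\hat\theta_i$ are uniquely defined. Call an index $i\in Z_+$ *quiet* if $S_{i+1}=S_i$. Since $\Re^l=S_0\supseteq S_1\supseteq\cdots$ are subspaces, **at most $l$ indices are not quiet.**

**Claim 2:** *If $i$ is quiet, then $\hat\theta_{i+1}=\hat\theta_i$, $\tau_{i+1}=\tau_i+T$ and $v_{i+1}\le\lambda v_i$.*

**Proof of Claim 2:** We have $d_i\in S_i=S_{i+1}$. Hence $\hat\theta_i$ is its own projection. Also $g(x,u)\theta=g(x,u)\hat\theta_i$ on $[\tau_i,\tau_{i+1})$, so on this interval $x$ solves (2.1) with $\vartheta=\hat\theta_i$. By (2.2),

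$$V(\hat\theta_i,x(t))\le e^{-2\sigma(t-\tau_i)}v_i\qquad\text{for }t\in[\tau_i,\tau_{i+1}].$$

If $x(\tau_i)\ne0$, the level in (3.3) is thus not reached on this interval, so $\tau_{i+1}=\tau_i+T$. If $x(\tau_i)=0$, the same holds by definition. Taking $t=\tau_{i+1}$ gives $v_{i+1}\le\lambda v_i$. ◁

Claim 2 gives $\tau_i\ge(i-l)T$, so the solution is defined for all $t\ge0$.

*Part (a).* By (6.3), every $\hat\theta_i$ lies in the compact set

$$D:=\{\vartheta\in\Theta:\ |\vartheta-\theta|\le|\hat\theta_0-\theta|\}, \tag{6.4}$$

which does not depend on $x_0$. Take $\alpha,\beta$ from Lemma 6.1 and put $\gamma:=(\beta\circ\alpha^{-1})^{(2)}$. Then $\gamma\in K_\infty$ and $\gamma(r)\ge r$. For $t\in[\tau_i,\tau_{i+1}]$, inequalities (6.1) and (6.2) give

$$\alpha(|x(t)|)\le v_i+a(x(\tau_i))\le\beta(|x(\tau_i)|)\le\beta(\alpha^{-1}(v_i)). \tag{6.5}$$

Applying $\beta\circ\alpha^{-1}$, we get

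$$\beta(|x(t)|)\le\gamma(v_i)\quad\text{for }t\in[\tau_i,\tau_{i+1}],\qquad\text{and in particular}\quad v_{i+1}\le\gamma(v_i). \tag{6.6}$$

Quiet indices do not increase $v$, and at most $l$ indices are not quiet. Therefore

$$v_i\le\gamma^{(l)}(v_j)\qquad\text{whenever } j\le i. \tag{6.7}$$

Now fix $t\ge0$, let $i$ satisfy $\tau_i\le t<\tau_{i+1}$, and put $\mu:=\lfloor i/(l+1)\rfloor$. Divide the first $(l+1)\mu$ indices into $l+1$ consecutive blocks of length $\mu$. One block contains only quiet indices. So for some $j\ge0$ with $j+\mu\le i$,

$$v_{j+\mu}\le\lambda^\mu v_j. \tag{6.8}$$

(If $\mu=0$, take $j=0$.) Using (6.7) after the block and before it, we obtain

$$v_i\le\gamma^{(l)}(v_{j+\mu})\le\gamma^{(l)}(\lambda^\mu v_j)\le\gamma^{(l)}\big(\lambda^\mu\gamma^{(l)}(v_0)\big). \tag{6.9}$$

Moreover,

$$v_0\le\beta(|x_0|),\qquad t<(i+1)T\le(l+1)(\mu+1)T. \tag{6.10}$$

Combining (6.6), (6.9) and (6.10) yields (a) with

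$$\omega_{\theta,\hat\theta_0}(r,t):=\beta^{-1}\Big(\gamma^{(l+1)}\Big(\exp\Big(2\sigma T-\frac{2\sigma t}{l+1}\Big)\,\gamma^{(l)}(\beta(r))\Big)\Big). \tag{6.11}$$

This function is of class $KL$ because $\beta,\gamma\in K_\infty$.

*Part (b).* Choose $j$ such that every $i\ge j$ is quiet, and set $\tau:=\tau_j$, $\theta_s:=\hat\theta_j$. By Claim 2, $\hat\theta(t)=\theta_s$ for $t\ge\tau$. Furthermore, $\theta_s-\theta=d_i\in S_i$ for every $i\ge j$. Since $\tau_i\to+\infty$, this means that $g(x(t),u(t))(\theta-\theta_s)=0$ for all $t\ge0$.

*Part (c).* Suppose that $d_N\ne0$. By (6.3), all of $d_0,\dots,d_N$ are non-zero. The solution satisfies (2.3), with $\theta+d_j=\hat\theta_j\in\Theta$. The inclusion $d_{i+1}\in S_{i+1}$ gives (2.4), where the right endpoint is covered by continuity. Then (H3) forces $x_0=0$, a contradiction. So $d_N=0$, and (6.3) gives $\hat\theta(t)=\theta$ for $t\ge\tau_N$. Since $\tau_N\le NT$, the theorem is proved. ◁

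**Proof of Corollary 4.2:** Let $D$ be given by (6.4). By Theorem 4.1, solutions with $|x_0|\le r$ stay in the ball of radius $\omega_{\theta,\hat\theta_0}(r,0)$. The ratios $V/|x|^2$ and $(V+a)/|x|^2$ are continuous and positive for $x\ne0$. So, by compactness, (4.1) holds on this whole ball after a change of $c_1,c_2$. No change is needed if $R=+\infty$.

Along these solutions, (6.5) and (6.6) therefore hold with $\alpha(s)=c_1s^2$, $\beta(s)=c_2s^2$ and $\gamma(s)=c^2s$, where $c:=c_2/c_1\ge1$. Together with Claim 2, this gives $v_i\le c^{2l}\lambda^{i-l}v_0$. For $t\in[\tau_i,\tau_{i+1})$ we have $t<(i+1)T$, and hence

$$|x(t)|^2\le c^{2l+2}\lambda^{i-l}|x_0|^2\le\big(ce^{\sigma T}\big)^{2l+2}e^{-2\sigma t}|x_0|^2.$$

Take $M:=(ce^{\sigma T})^{l+1}$. ◁

## 7. Concluding Remarks

The regulation theorem of [9] reduces to a statement about one scalar sequence: $v_i$ contracts by a fixed factor at all but $l$ steps, and grows by at most a fixed $K_\infty$ function at the others. A single quiet block then yields the $KL$ bound. Two limitations remain:

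(i) the argument, like the original one, gives no bound on the settling time of the estimate in the absence of (H3), and

(ii) it relies on the exact identity $p=q\theta$, so it does not cover measurement errors or disturbances.
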